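# A Coding Trick That Survives Hyperrobust Team Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Ott and Stephan call a class of recursive functions hyperrobustly learnable if its closure under all primitive recursive operators is learnable. They show that for one Ex-learner this leaves only learning by enumeration. This paper tests how much of that collapse remains for stronger learners, using pointwise sums modulo 2 of $\{0,1\}$-valued functions. There is a class $S$, hyperrobustly learnable by a team of two Ex-learners, such that every $\{0,1\}$-valued recursive function is the sum of two members of $S$. One of the two learners is needed only for the primitive recursive functions. The team size is optimal: a finite sum of $\{0,1\}$-valued classes, each hyperrobustly BC-learnable by a finite team, can contain all $\{0,1\}$-valued recursive functions only if at least two summands need more than one learner. A weaker form of coding is possible with a single BC-learner. For every $k\ge1$ there is a class whose closure under primitive recursive operators with $k$ arguments is BC-learnable, while no finite team BC-learns the sums of $k+1$ of its members.

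## 1 Introduction

Self-reference allows two learnable classes to share an arbitrary recursive function between them. Let $R$ be the class of all $\{0,1\}$-valued recursive functions, and let $+$ denote pointwise addition modulo 2. By the recursion theorem, every $z\in R$ has a finite variant which begins with $0^e1$ and is computed by program $e$. So $R$ is the sum of the self-describing functions and the functions of finite support, and both summands are Ex-learnable. Learning by enumeration admits no such decomposition, because the sum of two enumerable families of total functions is again enumerable.

Bārzdiņš conjectured that only learning by enumeration would remain if learnability had to be preserved by recursive operators. Fulk [7] refuted this, and Jain, Smith and Wiehagen [10] showed that a form of self-description survives when each operator may have its own learner. Ott and Stephan [13] therefore considered the closure $[S]$ of a class $S$ under all primitive recursive operators at once. They call $S$ *hyperrobustly learnable* if $[S]$ is learnable. They proved that hyperrobust Ex-learning is exactly learning by enumeration, and that larger enumerable families of general recursive operators give the same notion. They also showed, using branches of recursive trees, that BC-learners and teams can learn more. See [2, 11] for subsequent work on these notions.

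These separations do not say whether the additional power brings back the coding that hyperrobustness was designed to exclude. The decomposition above gives a precise way to ask this: can hyperrobustly learnable classes add up to $R$? The following is proved.

- **Two Ex-learners suffice** (Section 3). There is $S\subseteq R$ with $S+S=R$ such that one Ex-learner learns every function in $[S]$ that is not primitive recursive. The class $S$ even contains a translate of every uniformly recursive family in $R$. Thus the collapse theorem of [13] fails as soon as the learner is excused from the primitive recursive images.
- **The threshold is exact** (Section 4). Subclasses of $R$ that are hyperrobustly learnable by teams of sizes $n_1,\dots,n_k$ can have sum $R$ if and only if at least two of the $n_i$ exceed 1. This holds for both Ex and BC.
- **A single BC-learner still permits some sharing** (Section 5). For every $k\ge 1$ there is $S\subseteq R$ whose closure under $k$-ary primitive recursive operators is BC-learnable, although its $(k+1)$-fold sum defeats every finite team. So the independence from the operator family proved in [13] does not extend to the number of arguments.

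Fortnow et al. [6] studied the effective measure of learnable classes, and the same threshold appears for this notion of size. Every hyperrobustly BC-learnable subclass of $R$ has effective measure zero, whereas the class of Section 3 does not.

The learning criteria are the usual ones. A learner is a recursive map from initial segments of a function to programs. It *BC-learns* $f$ if almost all its outputs on $f$ compute $f$. It *Ex-learns* $f$ if these outputs are moreover eventually constant. A *team* learns a class if every function in the class is learned by some member of the team [16]. Theorem numbers from [13] refer to the conference version.

## 2 General Facts

Write $f[n]$ for $f(0)\dots f(n-1)$, and write $\sigma\preceq f$ if $\sigma$ is an initial segment of $f$. The space of all $\{0,1\}$-valued functions is $2^\omega$. It carries the uniform measure $\mu$. For a binary string $\sigma$, put $N_\sigma=\{X\in2^\omega:\sigma\preceq X\}$ and $\mu(U\mid\sigma)=2^{|\sigma|}\mu(U\cap N_\sigma)$. An *r.e. open set* is the union of an r.e. family of clopen sets, and a $\Pi^0_1$ *class* is the complement of such a set. The join $f_1\oplus\dots\oplus f_k$ interleaves the values of its arguments. Sums and joins of classes are taken elementwise.

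An operator is *general recursive* if it is computed by an oracle machine that yields a total function on all total inputs.

**Definition 2.1** [13] An operator $\Theta$ is *primitive recursive* if $\Theta(f)(x)=g(x,f[u(x)+1])$ for some primitive recursive $g$ and $u$. Let $\Theta_0,\Theta_1,\dots$ be an effective list of these operators, and put $[S]=\bigcup_i\Theta_i(S)$. A learner or a team learns $S$ *hyperrobustly* if it learns $[S]$.

For nonempty $S$, the constant operators put every primitive recursive function into $[S]$.

A *predictor* is a partial recursive map $M$ from strings to numbers. It *predicts* $f$ if $M(f[x])=f(x)$ for almost all $x$. It *errs on $f$ at $x$* if $M(f[x])$ is defined and differs from $f(x)$. A class is BC-learnable if and only if one predictor predicts all its members [14].

A *recursive martingale* is a recursive map $d$ from binary strings to nonnegative rationals with $d(\sigma0)+d(\sigma1)=2d(\sigma)$. A subclass of $2^\omega$ has *effective measure zero* if some recursive martingale is unbounded along each of its members. The class $R$ does not have effective measure zero, since one can always compute a next bit on which $d$ does not increase.

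Both constructions below use the following version of the tree learner in [13, Theorem 3.4].

**Fact 2.2** *Let $Q_q=\Theta_{i(q)}(P_q)$ for $q\in\mathbb N$, where $i$ is recursive and the classes $P_q\subseteq2^\omega$ are uniformly $\Pi^0_1$.*

(a) *One Ex-learner learns every $h\in\bigcup_qQ_q$ such that each $Q_q$ containing $h$ equals $\{h\}$.*

(b) *One predictor predicts every $h\in\bigcup_qQ_q$ that is isolated in each $Q_q$ containing it.*

**Proof** By compactness, it is r.e. whether $P_q$ is disjoint from a given clopen set. Hence the following statements are r.e. in their parameters:

1. No member of $Q_q$ extends $\tau$.
2. Every member of $Q_q$ that extends $\tau$ has value $a$ at $x$.

On input $\tau$, choose the least $q\le|\tau|$ for which (1) is not verified within $|\tau|$ steps for any prefix of $\tau$. Choose $q=|\tau|$ if there is none. The sets $Q_q$ are closed, so along $h$ this choice converges to the least $q$ with $h\in Q_q$.

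For (a), output a program, depending only on $q$, which on input $x$ searches for an $a$ satisfying (2) for the empty string. For (b), search for an $a$ satisfying (2) for the input $\tau$ and $x=|\tau|$. In either case the search eventually concerns the single function $h$ and returns its value. ∎

## 3 Two Ex-Learners Permit Universal Coding

A function $z$ will be split into a key $f$ and the encrypted function $f+z$. The key is chosen so that unfinished attempts to produce these functions leave only random-looking candidates. A set-theoretic analogue is the classical construction, under the continuum hypothesis, of a Sierpiński set whose sum with itself is the whole line.

The proof uses two standard tools from algorithmic randomness [5]. One is the construction of a sequence along which a martingale stays bounded. The other is the majority vote argument of de Leeuw, Moore, Shannon and Shapiro [4], which here takes the following form.

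**Fact 3.1** *If $\Theta$ is a primitive recursive operator and $\mu\{X\in2^\omega:\Theta(X)=h\}>0$, then $h$ is primitive recursive.*

**Proof** Let $\alpha>0$ be this measure. For sufficiently large $n$, the clopen set $W=\{X:h[n]\preceq\Theta(X)\}$ has measure below $2\alpha$. Then, for every $x$, the value $h(x)$ is the one taken by $\Theta(X)(x)$ on more than half of $W$. It can be found by counting over all binary strings of a length that is primitive recursive in $x$. ∎

**Theorem 3.2** *There is a class $S\subseteq R$ with the following properties.*

(a) *One Ex-learner learns every function in $[S]$ that is not primitive recursive.*

(b) *For every uniformly recursive family $z_0,z_1,\dots$ in $R$ and every recursive martingale $d$, there is $f\in R$ such that $d$ is bounded along $f$ and $f+z_j\in S$ for all $j$.*

**Proof** Let each number $e$ code two partial recursive maps: a map $(j,x)\mapsto z_j(x)$ into $\{0,1\}$, and a map $d$ from binary strings to nonnegative rationals. Process $e$ waits until $d$ converges on the empty string to a value below 1. It then runs through rounds $n=0,1,\dots$.

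At the start of round $n$ the process has a string $\sigma$ of length $n$. For each $j<n$ it also has a clopen set $U_j$ and the string $\sigma_j$ of length $n$ given by $\sigma_j(x)=\sigma(x)+z_j(x)$. It maintains the inequality

$$\Phi:=d(\sigma)+\sum_{j<n}\mu(U_j\mid\sigma_j)<1.\tag{$*$}$$

This holds at the start of round 0.

*Round $n$.* Let $\delta>0$ be the value of $1-\Phi$ at the start of the round. Try to compute $d(\sigma0)$, $d(\sigma1)$ and all $z_j(x)$ with $j,x\le n$, and check that $d(\sigma0)+d(\sigma1)=2d(\sigma)$. If a computation diverges or the check fails, the process waits forever.

While waiting, dovetail the following searches, one for each $r=\langle j,i,c\rangle$ with $j<n$.

> Search for an $m$ such that $\varphi_c(0),\dots,\varphi_c(m-1)$ are defined and the clopen set $V=\{X:\varphi_c[m]\preceq\Theta_i(X)\}$ satisfies $\mu(V\mid\sigma_j)\le\delta\,2^{-r-2}$. For the first $m$ found, add $V$ to $U_j$ and end this search.

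If the wait ends, stop all searches. They have added finitely many clopen sets and have increased $\Phi$ by at most $\delta/2$, so $(*)$ still holds. The current value of $\Phi$ is the average over $b\in\{0,1\}$ of

$$d(\sigma b)+\sum_{j<n}\mu\bigl(U_j\mid\sigma_j\,(b+z_j(n))\bigr).$$

Choose $b$ for which this expression is below 1. Append $b$ to $\sigma$, and append $b+z_j(n)$ to $\sigma_j$ for each $j<n$. Define $\sigma_n$ from the new $\sigma$ and $z_n$, and put $U_n=\emptyset$. This completes the round and preserves $(*)$.

*The class.* If process $e$ completes round $j$, let $P_{e,j}$ consist of all $X\in2^\omega$ that extend every value ever taken by $\sigma_j$ and lie outside every set ever added to $U_j$. The set of these pairs $(e,j)$ is r.e., and the classes $P_{e,j}$ are uniformly $\Pi^0_1$. A process that defines any such class has two possible outcomes.

*Case 1: process $e$ completes all rounds.* Then the strings $\sigma$ converge to some $f\in R$, all $z_j$ are total, and $P_{e,j}\subseteq\{f+z_j\}$. Suppose that $f+z_j$ lay in a clopen set added to $U_j$. In all sufficiently late rounds we would have $N_{\sigma_j}\subseteq U_j$, contradicting $(*)$. Hence $P_{e,j}=\{f+z_j\}$ for all $j$. Also $d(f[n])<1$ for all $n$.

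*Case 2: process $e$ stays in round $n$ forever.* Let $j<n$, let $i$ be arbitrary, and let $h=\varphi_c$ be total but not primitive recursive. By Fact 3.1, the measure of $\{X:h[m]\preceq\Theta_i(X)\}$ tends to 0 as $m$ grows. The string $\sigma_j$ and the number $\delta$ no longer change, so search $\langle j,i,c\rangle$ succeeds. Hence $h\notin\Theta_i(P_{e,j})$.

Let $S$ be the union of the singletons $P_{e,j}$ from Case 1. The sets $\Theta_i(P_{e,j})$, taken over both cases, can be listed as in Fact 2.2, and they cover $[S]$. If $h\in[S]$ is not primitive recursive, then every listed set containing $h$ comes from Case 1 and therefore equals $\{h\}$. Fact 2.2(a) gives (a).

For (b), rescale $d$ so that its initial value is below 1. The process for this martingale and the given family falls under Case 1, and its limit $f$ is as required. ∎

**Corollary 3.3** *There is a class $S\subseteq R$, hyperrobustly learnable by a team of two Ex-learners, such that $S+S=R$ and $S$ does not have effective measure zero.*

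**Proof** Take $S$ from Theorem 3.2, and let the second learner learn the primitive recursive functions by enumeration. Given $z\in R$ and a recursive martingale $d$, apply (b) with $z_0=0^\infty$ and $z_j=z$ for $j>0$. Then $f$ and $f+z$ belong to $S$, their sum is $z$, and $d$ is bounded along $f$. ∎

## 4 One BC-Learner is not Enough

The proof of Theorem 3.2 treats the primitive recursive images separately. A single predictor must handle them together with all other images, and this forces the class to be very small.

The appropriate notion of smallness is an effective covering property, modelled on strong measure zero [8] and its strengthening to sharp measure zero [17]. Effective versions of strong measure zero are studied by Higuchi and Kihara [9] and by Rayman [15].

**Definition 4.1** A class $S\subseteq R$ is *narrow* if for every recursive function $\ell$ there are

- a recursive sequence of binary strings $\sigma_j$ with $|\sigma_j|=\ell(j)$, and
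- a recursive partition of $\mathbb N$ into consecutive nonempty finite intervals $J_0,J_1,\dots$,

such that for each $f\in S$ and almost all $k$, some $j\in J_k$ satisfies $\sigma_j\preceq f$.

**Theorem 4.2** *Every hyperrobustly BC-learnable class $S\subseteq R$ is narrow.*

**Proof** Assume $S\ne\emptyset$, let $M$ predict $[S]$, and fix a program for $\ell$. Step $s$ of the construction defines a clopen set $F_s\subseteq2^\omega$. The operator $\Theta$ will have $\Theta(X)(s)=1$ if $X\in F_s$, and $\Theta(X)(s)=0$ otherwise.

The steps are grouped into consecutive phases. The construction uses slots $0,1,\dots$, each of which is either vacant or holds a pair consisting of a string and a step.

Suppose phase $k$ begins at step $a$. Let $j_0$ be the least slot not used in an earlier phase. This phase uses only slots $j\ge j_0$, which are initially vacant. Let $D$ denote the union of the sets $F_t$ defined so far in this phase. Call a step $t\ge a$ *refuted at step $s>t$* if

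$$M(\tau0^{t-a})\text{ converges to }0\text{ within }s\text{ steps for every }\tau\in\{0,1\}^a.$$

Step $s$ of the phase proceeds as follows.

1. Vacate every slot $j\ge j_0$ whose pair $(\sigma,t)$ has $t$ refuted at step $s$.
2. Let $j\ge j_0$ be the least vacant slot. If $\ell(j)$ converges within $s$ steps and $\ell(j)\le s$, take the first $\sigma$ of length $\ell(j)$ with $N_\sigma\not\subseteq D$. Put $F_s=N_\sigma\setminus D$ and fill slot $j$ with $(\sigma,s)$. If the condition on $\ell(j)$ fails, put $F_s=\emptyset$.
3. If now $D=2^\omega$, end the phase.

*Every phase ends.* Suppose one does not. Slot $j$ is filled at most $2^{\ell(j)}$ times, since after a filling with $\sigma$ we have $N_\sigma\subseteq D$. Once all slots from $j_0$ up to $j-1$ are permanently occupied and $s$ is large enough, slot $j$ is filled whenever it is vacant. By induction, every slot $j\ge j_0$ eventually holds one pair forever. The steps in these pairs are distinct and are never refuted.

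On the other hand, the finitely many functions $\tau0^\infty$ with $\tau\in\{0,1\}^a$ belong to $[S]$, so $M$ predicts them. Thus almost every $t\ge a$ is eventually refuted, which is a contradiction.

*The cover.* The slots used in phase $k$ form a nonempty interval $J_k$, because the least vacant slot is always chosen. For $j\in J_k$, let $\sigma_j$ be the last string placed in slot $j$. These data are recursive.

All computations at step $s$ are bounded primitive recursively in $s$, and membership in $F_s$ depends only on $X[s]$. So $\Theta$ is a primitive recursive operator, if input values above 1 are read as 1.

Let $f\in S$ and consider a phase beginning at step $a$. The sets $F_t$ of this phase are pairwise disjoint and cover $2^\omega$, so $f\in F_t$ for exactly one step $t$ of the phase. Let $(\sigma,t)$ be the pair placed at that step. Then $\sigma\preceq f$, and with $\tau=\Theta(f)[a]$ we have

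$$\Theta(f)[t+1]=\tau0^{t-a}1.$$

If the pair is removed during the phase, then $M$ errs on $\Theta(f)$ at $t$. Since $M$ predicts $\Theta(f)$, this happens in only finitely many phases. In every other phase $k$ the pair stays in its slot $j\in J_k$, and so $\sigma_j=\sigma\preceq f$. ∎

The next facts are effective forms of classical arguments about small sets. In particular, part (c) follows the easy direction of the Galvin–Mycielski–Solovay theorem [8].

**Fact 4.3** (a) *If $S_1,\dots,S_k$ are narrow and $\Gamma$ is a $\{0,1\}$-valued general recursive operator with $k$ arguments, then $\Gamma(S_1\times\dots\times S_k)$ is narrow.*

(b) *Every narrow class has effective measure zero.*

(c) *If $S$ is narrow and $C\subseteq R$ is hyperrobustly BC-learnable by a finite team, then $S+C\ne R$.*

**Proof** (a) By using iterated joins or a dummy argument, it suffices to treat $k=2$. By compactness there is a recursive $u$ such that $\Gamma(X,Y)[m]$ can be computed from $X[u(m)]$ and $Y[u(m)]$ for all $X,Y\in2^\omega$.

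Given $\ell$, apply Definition 4.1 to $S_1$ and $u\circ\ell$, obtaining strings $\sigma_j$ and intervals $J_p$. Then apply it to $S_2$ and the function $p\mapsto\max_{j\in J_p}u(\ell(j))$, obtaining strings $\rho_p$ and intervals $K_q$. For $j\in J_p$, put $\gamma_j=\Gamma(\sigma_j0^\infty,\rho_p0^\infty)[\ell(j)]$.

Let $f\in S_1$ and $g\in S_2$. For almost all $q$ there are $p\in K_q$ with $\rho_p\preceq g$ and $j\in J_p$ with $\sigma_j\preceq f$. Then $\gamma_j\preceq\Gamma(f,g)$. So the strings $\gamma_j$ and the intervals $\bigcup_{p\in K_q}J_p$ are as required.

(b) Take the strings $\sigma_j$ for $\ell(j)=3j$. Let $d_j$ be the martingale with initial capital 1 that bets everything on $\sigma_j(x)$ at the positions $j\le x<3j$ and does not bet elsewhere. Since $d_j(\tau)=1$ for $j\ge|\tau|$, the martingale $d=\sum_j2^{-j}d_j$ is rational-valued and recursive. If $\sigma_j\preceq f$, then $d(f[3j])\ge2^j$. For each member $f$ of the class, this occurs for infinitely many $j$.

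(c) Let $M_1,\dots,M_n$ be predictors that together predict $[C]$. There are a binary string $\rho$ and a set $I\subseteq\{1,\dots,n\}$ with these properties:

- If $i\notin I$, then $M_i$ is undefined on all binary extensions of $\rho$.
- If $i\in I$, then every binary extension of $\rho$ has a further binary extension on which $M_i$ is defined.

To find them, start with the empty string and consider the predictors in turn. If $M_i$ is nowhere defined above some extension of the current string, pass to that extension. Otherwise put $i$ into $I$.

Next construct $w\in R$ and a recursive sequence $0=m_0<m_1<\dots$. Given $m_j$, start with the string $\eta=0$. For each pair $(\tau,i)\in\{0,1\}^{m_j}\times I$ in turn, search for a binary $\eta'\succeq\eta$ such that $M_i(\rho\tau\eta')$ is defined. Replace $\eta$ by $\eta'b$, where the bit $b$ differs from this prediction. With the final $\eta$, put $m_{j+1}=m_j+|\eta|$ and let $w$ copy $\eta$ on $[m_j,m_{j+1})$.

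If $g\in R$ agrees with $w$ on infinitely many of these intervals, then no $M_i$ predicts the concatenation $\rho g$. For $g\in C$ we have $\rho g\in[C]$. So every $g\in C$ agrees with $w$ on only finitely many of the intervals.

Now take the strings $\sigma_j$ for $S$ and $\ell(j)=m_{j+1}$. Define $z\in R$ by $z(x)=\sigma_j(x)+w(x)$ for $m_j\le x<m_{j+1}$. For $f\in S$, the function $z+f$ agrees with $w$ on $[m_j,m_{j+1})$ whenever $\sigma_j\preceq f$, and hence infinitely often. Thus $z+f\notin C$ for all $f\in S$, that is, $z\notin S+C$. ∎

**Corollary 4.4** *If $S_1,\dots,S_k\subseteq R$ are hyperrobustly BC-learnable, then the image of $S_1\times\dots\times S_k$ under any $\{0,1\}$-valued general recursive operator has effective measure zero. In particular, this image is not $R$.*

**Proof** Combine Theorem 4.2 with Fact 4.3(a) and (b). ∎

Together with Section 3, this determines exactly which team sizes allow a decomposition of $R$.

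**Theorem 4.5** *For positive integers $n_1,\dots,n_k$, the following are equivalent.*

(a) *$R=S_1+\dots+S_k$ for classes $S_i\subseteq R$ that are hyperrobustly learnable by teams of $n_i$ Ex-learners.*

(b) *The same holds with BC-learners.*

(c) *At least two of the numbers $n_i$ are greater than 1.*

**Proof** For (c) ⇒ (a), use the class of Corollary 3.3 in two places with $n_i>1$, and use $\{0^\infty\}$ elsewhere. The implication (a) ⇒ (b) is immediate.

Suppose that (c) fails, say $n_i=1$ for all $i<k$, and let each $S_i\subseteq R$ be hyperrobustly learnable by $n_i$ BC-learners. By Theorem 4.2 and Fact 4.3(a), the class $\{0^\infty\}+S_1+\dots+S_{k-1}$ is narrow. By Fact 4.3(c), its sum with $S_k$ is not $R$. So (b) fails. ∎

## 5 Operators with Several Arguments

By Corollary 4.4, sums of hyperrobustly BC-learnable subclasses of $R$ are small. This section shows that they need not be learnable, even by teams. Moreover, the number of functions that must be combined before learnability is lost can be prescribed.

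Write $S^{\oplus k}$ for the join of $k$ copies of $S$. Then $[S^{\oplus k}]$ is the class of all images of $k$-tuples from $S$ under primitive recursive operators with $k$ arguments.

**Theorem 5.1** *For every $k\ge1$ there is $S\subseteq R$ such that $[S^{\oplus k}]$ is BC-learnable, while no finite team BC-learns the sum of $k+1$ copies of $S$.*

The learner will use the method of [13, Theorem 3.6], which relies on trees whose images have only isolated or nonrecursive branches. Such trees arise from thin classes [3, 12]. Call a $\Pi^0_1$ class $P\subseteq(2^\omega)^m$ *thin* if $P\cap U$ is closed for every r.e. open set $U$.

**Fact 5.2** *If $P$ is thin and $\Gamma$ is a general recursive operator, then every recursive $h\in\Gamma(P)$ is isolated in $\Gamma(P)$.*

**Proof** The set $U=\{X:\Gamma(X)\ne h\}$ is r.e. open. So $P\cap U$ is compact, and its image $\Gamma(P)\setminus\{h\}$ is closed. ∎

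Fix $k$. A *track* is a pair $\nu=(p,i)$ with $p\in\mathbb N$ and $0\le i\le k$. The $k+1$ tracks with the same $p$ form a *group*. The next fact adds a parity constraint to the construction of Martin and Pour-El [12].

**Fact 5.3** *There are a coinfinite r.e. set $A$ and uniformly partial recursive functions $a_\nu:A\to\{0,1\}$, one for each track, with the following properties.*

(a) *$a_{p,0}(x)+\dots+a_{p,k}(x)=0$ modulo 2 for all $p$ and all $x\in A$.*

(b) *Let $P_\nu$ be the class of all extensions of $a_\nu$ in $2^\omega$. For distinct tracks $\nu_1,\dots,\nu_m$ with $1\le m\le k$, the product $P_{\nu_1}\times\dots\times P_{\nu_m}$ is thin.*

**Proof** List as requirements $r=0,1,\dots$ all choices of such tracks $\nu_1,\dots,\nu_m$ together with an r.e. open set $U\subseteq(2^\omega)^m$. Write $U$ as an effective increasing union of clopen sets $U_s$, where $U_s$ depends only on positions below $s$.

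At the start of stage $s$, a finite set $A_s\subseteq[0,s)$ has been enumerated and all $a_\nu$ are defined on it. Let $x_0<x_1<\dots$ list the complement of $A_s$. A *cell* of requirement $r$ is specified by choosing bits for its $m$ tracks at $x_0,\dots,x_r$. It consists of all tuples that have these bits and agree with $a_{\nu_1},\dots,a_{\nu_m}$ on $A_s$. Requirement $r$ *needs attention* if one of its cells meets $U_s$ without being contained in $U_s$.

If some $r\le s$ needs attention, the least one acts. It chooses such a cell and a tuple in its intersection with $U_s$. It then enumerates into $A$ every $x\notin A_s$ with $x_r<x<s$. At these positions, the tracks $\nu_1,\dots,\nu_m$ receive the values of the chosen tuple. Since $m\le k$, every group contains another track. In each group, the first such track receives the bit required by (a), and all remaining tracks receive 0. After this action, the chosen cell is contained in $U_s$.

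Only requirements below $r$ can move $x_0,\dots,x_r$. Once these requirements have stopped acting, the cells of $r$ only shrink, and each action of $r$ puts one more cell permanently inside $U$. By induction, every requirement acts finitely often and eventually never needs attention. Also every $x_r$ reaches a final value, so $A$ is coinfinite.

The final cells of $r$ are finitely many closed sets that partition $P_{\nu_1}\times\dots\times P_{\nu_m}$. If a final cell meets $U$, then its stage $s$ version meets $U_s$ for all large $s$, and so is eventually contained in $U_s$. Hence the intersection of the product with $U$ is a union of final cells, and it is closed. ∎

The next step is a diagonalization against teams in the style of Smith [16]. It may change a value only as long as its position has not entered $A$. Fix an effective list of all finite teams of predictors.

**Fact 5.4** *There are functions $z_{e,s}\in R$, uniformly recursive in $e$ and $s$, such that for every $e$:*

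(a) *$z_{e,s+1}(x)=z_{e,s}(x)$ whenever $x\in A_s$;*

(b) *there are $z_e\in R$ and a recursive $m_e$ with $z_{e,s}(x)=z_e(x)$ for all $x$ and all $s\ge m_e(x)$;*

(c) *no member of team $e$ predicts $z_e$.*

**Proof** Let team $e$ have $n$ members, and omit the index $e$. Start with $z_0=0^\infty$ and numbers $b_1=\dots=b_n=0$.

At stage $s$, a level $l\in\{1,\dots,n\}$ is *ready* if there is a $\{0,1\}$-valued $z'$ such that

- $z'$ agrees with $z_s$ outside $[b_l,s)\setminus A_s$, and
- at least $l$ team members are seen, within $s$ steps, to err on $z'$ somewhere in $[b_l,s)$.

The largest ready level $l$ acts: it puts $z_{s+1}=z'$ for the first such $z'$ and sets $b_1,\dots,b_l$ to $s$. If no level is ready, nothing changes. This gives (a).

Let $l$ be the largest level that acts infinitely often, or let $l=0$ if there is none. Choose $s_0$ such that no higher level acts at any stage $s\ge s_0$. If $l=0$, the approximation is constant from $s_0$ on. If $l>0$, then $z_{s+1}[s]$ is final whenever level $l$ acts at a stage $s\ge s_0$. In both cases there is a recursive modulus of convergence, and (b) follows. Call the limit $z$.

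Let $B$ be the set of team members that err infinitely often on $z$. If $l>0$, every late action of level $l$ makes $l$ members err on $z$ beyond the previous value of $b_l$, and these values tend to infinity. So $|B|\ge l$, which is also true if $l=0$.

Suppose that a member $M$ predicts $z$. Then $M\notin B$, so $l<n$. Let $b$ be the final value of $b_{l+1}$. Since $A$ is coinfinite, there is $x\ge b$ outside $A$ such that $M(z[x])=z(x)$ and every member of $B$ errs on $z$ in $[b,x)$. For all large $s$, flipping $z_s(x)$ then shows that level $l+1$ is ready. This contradicts the choice of $s_0$ and proves (c). ∎

**Proof of Theorem 5.1** Write $p=\langle e,c\rangle$. Let $u_p(x)$ be the least $s$, if there is one, for which at least one of the following holds:

- $x\in A_s$;
- all of $\varphi_c(0),\dots,\varphi_c(x)$ converge within $s$ steps to values at most $s$.

Let $a^s_\nu(x)$ be $a_\nu(x)$ if $x\in A_s$, and 0 otherwise. Whenever $s=u_p(x)$ is defined, put

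$$\psi_{p,0}(x)=a^s_{p,0}(x)+z_{e,s}(x),\qquad\psi_{p,i}(x)=a^s_{p,i}(x)\quad(1\le i\le k).$$

These functions are uniformly partial recursive. Define

$$S=\{\psi_{\langle e,c\rangle,i}:e\in\mathbb N,\ \varphi_c\text{ is total},\ 0\le i\le k\}\subseteq R.$$

*The sum is not learnable.* Given $e$, choose $c$ with $\varphi_c=m_e$, and put $p=\langle e,c\rangle$. For $s=u_p(x)$ we have $x\in A_s$ or $s\ge m_e(x)$. In either case $z_{e,s}(x)=z_e(x)$. Fact 5.3(a) now gives

$$\psi_{p,0}+\dots+\psi_{p,k}=z_e.$$

So the sum of $k+1$ copies of $S$ contains a function on which team $e$ fails.

*The class $[S^{\oplus k}]$ is learnable.* Let $E_\nu$ be the class of all extensions of $\psi_\nu$ in $2^\omega$. These classes are uniformly $\Pi^0_1$. Each $E_\nu$ is the image of $P_\nu$ under some general recursive operator, which need not be found effectively. To see this, let $\nu=(\langle e,c\rangle,i)$.

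If $\varphi_c$ is total, then $E_\nu=\{\psi_\nu\}$, and a constant operator works. Otherwise let $y$ be the least argument on which $\varphi_c$ diverges. Then $\psi_\nu$ is defined below $y$. For $x\ge y$ it is defined exactly when $x\in A$. By Fact 5.4(a), its value there is $a_\nu(x)+z_e(x)$ if $i=0$, and $a_\nu(x)$ if $i>0$. So we can use the operator that replaces the first $y$ values by those of $\psi_\nu$ and, if $i=0$, adds the recursive function $z_e$ at all later positions.

Now consider all sets

$$\Theta_j(E_{\nu_1}\oplus\dots\oplus E_{\nu_m}),\qquad j\in\mathbb N,\quad1\le m\le k,\quad\nu_1,\dots,\nu_m\text{ distinct}.$$

They can be listed as in Fact 2.2. They cover $[S^{\oplus k}]$, since repetitions among the $k$ arguments can be produced by the operator. By Fact 5.3(b), each of them is the image of a thin class under a general recursive operator. So its recursive members are isolated, by Fact 5.2. All functions in $[S^{\oplus k}]$ are recursive, and Fact 2.2(b) therefore yields a predictor for this class. ∎

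Ott and Stephan showed that their bounded totally reliably BC-learnable classes form a proper subcollection of the hyperrobustly BC-learnable ones. Theorem 5.1 places an infinite chain in this gap.

**Corollary 5.5** *Let $\mathcal H_k$ be the collection of classes $S$ for which $[S^{\oplus k}]$ is BC-learnable. Then $\mathcal H_1\supsetneq\mathcal H_2\supsetneq\cdots$, and every bounded totally reliably BC-learnable class belongs to all $\mathcal H_k$.*

**Proof** An operator can ignore an argument, so $\mathcal H_{k+1}\subseteq\mathcal H_k$. Addition is a primitive recursive operator, so the class of Theorem 5.1 lies in $\mathcal H_k\setminus\mathcal H_{k+1}$.

A class is bounded if one recursive function dominates all its members. By [13, Theorem 3.4], a bounded class is totally reliably BC-learnable exactly when it is covered by a uniform family of recursively bounded recursive trees, each with finitely many infinite branches. Boundedness and the existence of such a cover both pass from $S$ to $S^{\oplus k}$, the latter by joining trees. By [13, Theorem 3.6], $S^{\oplus k}$ is then hyperrobustly BC-learnable. ∎

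## 6 Conclusion

For a hyperrobustly learnable class $S\subseteq R$, the possible size of $S+S$ depends sharply on the learner. With one Ex-learner, $S+S$ is learnable by enumeration, by the theorem of Ott and Stephan. With one BC-learner, it always has effective measure zero, but it can defeat every finite team. With two Ex-learners, it can be all of $R$, even if one of them only enumerates the primitive recursive functions.

Corollary 4.4 applies to arbitrary $\{0,1\}$-valued general recursive operators. The case in which exactly one class needs a team is settled here only for addition. It remains open whether some other general recursive operator can map $S\times C$ onto $R$, where $S\subseteq R$ is hyperrobustly BC-learnable and $C\subseteq R$ is hyperrobustly learnable by a finite team.
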